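\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Simultaneous Perturbation Search Beyond the Bias--Variance Rate for Highly Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex function of $d$ variables with a bounded $(k+1)$-th derivative from noisy function measurements. Gradient estimators with bias $O(\delta^k)$ reach accuracy $\epsilon$ with $O(d^2\epsilon^{-2-2/k})$ measurements. This rate dates from 2016, and its exponent cannot be improved by an argument that uses only the bias and variance of the estimator. We show that it is nevertheless not the minimax rate. For every $k\ge2$ and every $d$, we give an algorithm that needs $\widetilde O(d^2\epsilon^{-2-2/(k+1/3)})$ measurements under Gaussian noise. It uses the fact that the bias of a generalized simultaneous perturbation estimator is the gradient of a function of size only $O(\delta^{k+1})$. We also prove that $\Omega(d^2\epsilon^{-2}\min\{\epsilon^{-2/(k+1)},\sqrt d\})$ measurements are necessary when $d$ is at least logarithmic in $1/\epsilon$. Hence no finite order of smoothness gives the rate $d^2\epsilon^{-2}$ in high dimension. The lower bound is tight for $k=1$ and $d\ge\epsilon^{-2}$. For $k\ge2$ a gap remains between the two exponents.
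\end{abstract}

\section{Introduction}

Let $F:\R^d\to\R$ be an unknown convex function with minimum value $F^*$. We may choose points $\theta$ one after another, and at each we receive a measurement $f(\theta,\xi)=F(\theta)+\xi$ with fresh noise $\xi$. The task is to return a point $\hat\theta$ such that
\begin{equation}\label{eq:goal}
\E F(\hat\theta)-F^*\le\epsilon .
\end{equation}
We ask how many measurements this takes when $F$ has a bounded derivative of order $k+1$.

The classical approach is to estimate the gradient by finite differences at a radius $\delta$ and feed the estimate to stochastic approximation. Kiefer and Wolfowitz \cite{kw} introduced the method, and Spall's simultaneous perturbation stochastic approximation (SPSA) \cite{spall} perturbs all coordinates at once. Extra smoothness lowers the bias to $O(\delta^k)$, either through additional measurement points, as in Fabian \cite{fabian}, or through kernels, as in Polyak and Tsybakov \cite{pt}. The generalized SPSA (GSPSA) estimators of Pachal, Bhatnagar and Prashanth \cite{pbp} achieve this bias for every $k$.

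For strongly convex objectives with a fixed modulus, balancing the bias against the variance is optimal: the complexity is $\Theta(d^2\epsilon^{-1-1/k})$ \cite{pt,acpt,zhang}. For objectives that are only convex, the same balance requires $\delta^k\approx\epsilon$. It costs
\begin{equation}\label{eq:old}
O\big(d^2\epsilon^{-2}\delta^{-2}\big)=O\big(d^2\epsilon^{-2-2/k}\big)
\end{equation}
measurements, which is the bound of Bach and Perchet \cite{bp}. Hu, Prashanth, Gy\"orgy and Szepesv\'ari \cite{hu} showed that the exponent of $\epsilon$ in \eqref{eq:old} is optimal for an oracle about which one knows only that its bias is $O(\delta^k)$ and its variance is $O(\delta^{-2})$. To our knowledge, for $k\ge2$ this exponent has not been improved by any method whose cost is quadratic in $d$. Related questions about rounds and admissible noise are studied in \cite{loginov}.

The dependence $\epsilon^{-2}$ is attainable without smoothness if one pays a higher power of $d$. The online Newton method of \cite{fokkema} gives $\widetilde O(d^3\epsilon^{-2})$, and the exponent of $d$ was recently lowered to $2+1/\sqrt2$ \cite{cubic}. Rajaraman and Han \cite{rh} proved that Lipschitz convex functions require $\Omega(\min\{d^2\epsilon^{-4},d^{5/2}\epsilon^{-2}\})$ measurements. This improves on the earlier bound $\Omega(d^2\epsilon^{-2})$ \cite{shamir}. The bound \eqref{eq:old} is therefore the relevant one when $d$ is large compared with a suitable power of $1/\epsilon$.

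Our purpose is to decide whether \eqref{eq:old} is optimal in that regime. It is not. Theorem~\ref{thm:upper} replaces $k$ by $k+1/3$ in \eqref{eq:old}, up to logarithms, and Theorem~\ref{thm:lower} shows that $k$ cannot be replaced by more than $k+1$. Table~\ref{tab:rates} lists the exponents.

\begin{table}[h]
\centering
\caption{The exponent $r$ in the complexity $d^2\epsilon^{-r}$. The lower bounds hold for $d\ge\epsilon^{-4/(k+1)}$.}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & any $k\ge2$\\
\midrule
Earlier upper bound \cite{st,bp} & $3$ & $3$ & $8/3$ & $2+2/k$\\
Upper bound, Theorem~\ref{thm:upper} & -- & $20/7$ & $13/5$ & $2+2/(k+1/3)$\\
Lower bound, Theorem~\ref{thm:lower} & $3$ & $8/3$ & $5/2$ & $2+2/(k+1)$\\
\bottomrule
\end{tabular}
\end{table}

The upper bound starts from the shift-operator form of the estimators in \cite{pbp}. With directions uniform on the sphere, the mean of a GSPSA estimator is the gradient of a function $F_\delta$. The gradients of $F_\delta$ and $F$ may differ by $\delta^k$, but their values differ by at most $\delta^{k+1}$. If $F_\delta$ were convex, we could take $\delta^{k+1}\approx\epsilon$. It need not be convex. Nor do general methods for approximately convex functions help \cite{belloni,rl}, because the error they can tolerate vanishes as $d$ grows.

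We use the two bounds for different purposes. The bound on values shows that a Langevin run on $F_\delta$ cannot spoil a sample that already has nearly the right law. The bound on gradients shows that the run partly forgets its starting point. So one expensive sample, made with a small $\delta$, can be copied into many nearly independent samples by cheap runs with a larger $\delta$. We arrange these runs in a binary tree and use the average of its leaves in an accelerated gradient method.

Several ingredients are borrowed. Differences along random orthonormal frames appear in \cite{fw}. Estimating the gradient of a soft Moreau envelope by an inner Langevin loop is the idea of Entropy-SGD \cite{chaudhari}. The robustness of Langevin dynamics to uniformly small perturbations was used in \cite{zlc}, and the mixing of cheap and expensive simulations is in the spirit of multilevel Monte Carlo \cite{giles}. The outer loop is Lan's accelerated method \cite{lan}. The hidden tube in our lower bound is the idea of Rajaraman and Han \cite{rh}. We construct a highly smooth version that is linear in the hidden target, which permits a short proof.

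Section~\ref{sec:operator} introduces $F_\delta$, and Section~\ref{sec:estimator} builds the estimator and the algorithm. Section~\ref{sec:main} states the main results, Section~\ref{sec:proofs} contains all proofs, and Section~\ref{sec:concl} concludes.

\section{The GSPSA Operator and Its Potential}\label{sec:operator}

Fix $k\ge1$. Vectors carry the Euclidean norm, and matrices and higher derivatives carry the operator norm. The letter $C$ denotes positive constants that depend only on $k$ and may change from line to line. We assume the following.

\begin{itemize}
\item[(A1)] $F:\R^d\to\R$ is convex and has a minimizer $\theta^*$ with $\|\theta^*\|\le1$.
\item[(A2)] $F\in C^{k+1}$, and $\|\nabla^2F\|\le1$ and $\|\nabla^{k+1}F\|\le1$ everywhere.
\item[(A3)] Any point of $\R^d$ may be measured. Each noise variable is $\N(0,1)$ and is independent of the past and of the point measured.
\end{itemize}

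Let $\tau_wF(\theta)=F(\theta+w)$ and let $\mathcal I$ be the identity operator. The GSPSA coefficients of order $k+1$ from \cite{pbp} are $c_l=(-1)^{l+1}\binom{k+1}{l}/l$ for $l=1,\dots,k+1$. By the binomial theorem,
\begin{equation}\label{eq:binom}
\sum_{l=1}^{k+1}l\,c_l\,\tau_{lw}=\mathcal I-(\mathcal I-\tau_w)^{k+1}.
\end{equation}
Draw a uniformly random orthonormal frame $\Delta_1,\dots,\Delta_d$, and use $2(k+1)d$ measurements to form
\begin{equation}\label{eq:frame}
\widehat G_\delta(\theta)=\sum_{i=1}^d\frac{\Delta_i}{2\delta}\sum_{l=1}^{k+1}c_l\big[f(\theta+l\delta\Delta_i,\xi_{il}^+)-f(\theta-l\delta\Delta_i,\xi_{il}^-)\big].
\end{equation}
Put $s^2=\frac12\sum_lc_l^2$. With $B$ uniform in the unit ball, define the \emph{potential}
\[
F_\delta=F-\E\,(\mathcal I-\tau_{\delta B})^{k+1}F .
\]

\begin{lemma}[Potential lemma]\label{lem:potential}
Under (A2) and (A3),
\[
\widehat G_\delta(\theta)=\nabla F_\delta(\theta)+e+\zeta .
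\]
Here $e$ depends only on $\theta$ and the frame, $\E e=0$ and $\E\|e\|^2\le8\delta^{2k}$. The vector $\zeta\sim\N(0,s^2\delta^{-2}I)$ is independent of the frame. Moreover, everywhere on $\R^d$,
\begin{equation}\label{eq:twobounds}
|F_\delta-F|\le\delta^{k+1},\qquad \|\nabla F_\delta-\nabla F\|\le2\delta^k,\qquad \|\nabla^2F_\delta\|\le2^{k+1}.
\end{equation}
\end{lemma}
\begin{proof}See Section~\ref{pf:potential}.\end{proof}

\section{Branching Gradient Estimators}\label{sec:estimator}

Throughout this section $k\ge2$. Let $N=2^J$ exceed a sufficiently large constant depending on $k$, and set
\begin{equation}\label{eq:params}
\ve=N^{-(3k+1)},\qquad \Lambda=\log\frac1\ve,\qquad T=\frac1{\ve N^2},\qquad \eta=\frac\ve d,\qquad \gamma=\frac\ve N .
\end{equation}
Here $\ve$ is the working accuracy, $\eta$ is a temperature and $\gamma$ is a step size. The perturbation radii are
\[
\delta_j=(2^j\ve)^{1/k},\qquad j=0,\dots,J .
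\]
These choices give
\begin{equation}\label{eq:ident}
T\ge1,\qquad \delta_J=N^{-3},\qquad \delta_J^{k+1}=T\ve^2,\qquad \ve T=N^{-2}=(TN\ve)^2 .
\end{equation}

\subsection{The smoothed objective}
For $c\in\R^d$, let $U_c(x)=F(x)+\|x-c\|^2/(2T)$, and let $\pi_c$ be the probability measure with density proportional to $e^{-U_c/\eta}$. Write $\bar x(c)$ for its mean. We measure the error of a law $\rho$ by
\[
H_c(\rho)=\eta\,\KL(\rho\,\|\,\pi_c),
\]
and we write $H_c(X)$ for $H_c$ of the law of $X$. The function that the algorithm minimizes is
\[
\widetilde F(c)=-\eta\log\E\exp\big(-F(c+\sqrt{\eta T}Z)/\eta\big),\qquad Z\sim\N(0,I).
\]
It is convex by Pr\'ekopa's theorem. Differentiating gives
\begin{equation}\label{eq:envelope}
\nabla\widetilde F(c)=\frac{c-\bar x(c)}T,\qquad \nabla^2\widetilde F(c)=\frac IT-\frac{\mathrm{Cov}(\pi_c)}{\eta T^2}\preceq\frac IT .
\end{equation}

\subsection{A single run}
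Let $0<\delta\le\delta_J$ and $b=\lceil s^2\gamma/(2\eta\delta^2)\rceil$. The procedure $\Run_c(x,\delta)$ starts at $x$, makes $1+\lceil3T\Lambda/\gamma\rceil$ updates
\begin{equation}\label{eq:step}
x\leftarrow x-\gamma\Big(\overline G+\frac{x-c}T\Big)+\Big(2\gamma\eta-\frac{\gamma^2s^2}{b\delta^2}\Big)^{1/2}Z,
\end{equation}
and returns the last point. In each update, $\overline G$ is the average of $b$ independent copies of $\widehat G_\delta(x)$, and $Z$ is a fresh standard Gaussian vector. The choice of $b$ makes the square root real.

Since $s^2\ge2$ and $\gamma/\eta=d/N$, we have $N^5\le b\le Cd/(N\delta^2)$. One run therefore uses at most
\begin{equation}\label{eq:runcost}
\frac{C\Lambda d^2}{\ve^2N^2\delta^2}
\end{equation}
measurements.

\begin{lemma}[Run lemma]\label{lem:run}
Assume (A1)--(A3), $\|c\|\le1$ and $0<\delta\le\delta_J$.
\begin{itemize}
\item[(i)] For every fixed $x\in\R^d$,
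\[
H_c\big(\Run_c(x,\delta)\big)\le CT\big(\delta^{2k}+\ve^2(1+\|x-c\|^2)\big).
\]
\item[(ii)] For every random starting point $X$,
\[
H_c\big(\Run_c(X,\delta)\big)\le H_c(X)+2\delta^{k+1}+CT\ve^2\Lambda/N .
\]
\end{itemize}
\end{lemma}
\begin{proof}See Section~\ref{pf:run}.\end{proof}

\subsection{The tree estimator}
Consider a binary tree with generations $0,\dots,J$. The root carries the point $\Run_c(c,\delta_0)$. A node in generation $j\ge1$ carries the point $\Run_c(X,\delta_j)$, where $X$ is the point carried by its parent. Every run uses fresh randomness. Let $\overline X$ be the average of the points at the $N$ leaves, and define
\begin{equation}\label{eq:tree}
\widehat g(c)=\frac{c-\overline X}T .
\end{equation}

\subsection{The branching GSPSA algorithm}
Algorithm~\ref{alg:main} uses \eqref{eq:tree} in $N$ accelerated gradient steps. In it, $\Pi$ denotes the projection onto the unit ball.

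\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{order $k\ge2$, $N=2^J$, and the parameters \eqref{eq:params}.}
$\theta_0\leftarrow0$, $y_0\leftarrow0$\;
\For{$t\leftarrow0$ \KwTo $N-1$}{
$\omega_t\leftarrow2/(t+2)$, $\ a_t\leftarrow(t+1)T/4$\;
$z_t\leftarrow(1-\omega_t)\theta_t+\omega_ty_t$\;
Grow a new tree and form $\widehat g(z_t)$ by \eqref{eq:tree}\;
$y_{t+1}\leftarrow\Pi\big(y_t-a_t\widehat g(z_t)\big)$\;
$\theta_{t+1}\leftarrow(1-\omega_t)\theta_t+\omega_ty_{t+1}$\;
}
\Output{$\hat\theta=\Run_{\theta_N}(\theta_N,\delta_0)$.}
\caption{Branching GSPSA}\label{alg:main}
\end{algorithm}

\subsection{Bias in the tree estimator}
\begin{lemma}[Bias lemma]\label{lem:bias}
Under (A1)--(A3), for every $\|c\|\le1$,
\[
\big\|\E\widehat g(c)-\nabla\widetilde F(c)\big\|\le C\ve,\qquad \E\big\|\widehat g(c)-\nabla\widetilde F(c)\big\|^2\le CN\ve^2 .
\]
\end{lemma}
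\begin{proof}See Section~\ref{pf:bias}.\end{proof}

\begin{remark}
The leaves are produced by estimators whose bias may be of order $\delta_J^k=N\ve$. The bias of $\widehat g$ is smaller by a factor of $N$. This is the source of the improvement over \eqref{eq:old}. It does not contradict \cite{hu}, because a bound on the bias alone does not imply the first inequality in \eqref{eq:twobounds}.
\end{remark}

\section{Main Results}\label{sec:main}

Let $n_k(d,\epsilon)$ be the least $n$ for which some algorithm using $n$ measurements achieves \eqref{eq:goal} for every $F$ satisfying (A1) and (A2), under the noise model (A3). The algorithm may be adaptive and randomized.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k\ge2$ and $d\ge1$. Under (A1)--(A3), Algorithm~\ref{alg:main} uses at most $C\Lambda^2d^2\ve^{-2-6/(3k+1)}$ measurements, and its output satisfies $\E F(\hat\theta)-F^*\le C\ve\Lambda$. Consequently, for all $0<\epsilon\le1/2$,
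\[
n_k(d,\epsilon)\le C\,d^2\,\epsilon^{-2-\frac2{k+1/3}}\log^5\frac1\epsilon .
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:upper}.\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $k\ge1$ there is a constant $C_k$ such that, whenever $\epsilon\le1/C_k$ and $d\ge C_k\log(1/\epsilon)$,
\[
n_k(d,\epsilon)\ge\frac1{C_k}\,\frac{d^2}{\epsilon^2}\min\Big\{\epsilon^{-\frac2{k+1}},\sqrt d\Big\}.
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:lower}.\end{proof}

\begin{remark}
For $k=1$, the function $\E F(\cdot+\delta B)$ is convex and within $\delta^2/2$ of $F$. Projected stochastic gradient descent on it has error $O(\delta^2+d/(\delta\sqrt n))$ after $n$ measurements. This gives the known bound $O(d^2\epsilon^{-3})$; see \cite{st,bp}. Theorem~\ref{thm:lower} therefore shows that $n_1(d,\epsilon)=\Theta(d^2\epsilon^{-3})$ for small $\epsilon$ and $d\ge\epsilon^{-2}$.
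\end{remark}

\section{Convergence Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{pf:potential}
For $\Delta$ uniform on the unit sphere, the divergence theorem gives $d\,\E[\Delta F(\theta+r\Delta)]=r\nabla\E F(\theta+rB)$ \cite{fkm}. Together with \eqref{eq:binom}, this shows that
\[
\E\widehat G_\delta(\theta)=\sum_llc_l\nabla\E F(\theta+l\delta B)=\nabla F_\delta(\theta).
\]
The noise in \eqref{eq:frame} has independent $\N(0,s^2/\delta^2)$ coordinates in the frame. Given the frame it is thus $\N(0,s^2\delta^{-2}I)$, so it is independent of the frame.

For $\|v\|\le1$, define
\[
r(v)=\frac1{2\delta}\sum_lc_l\big[F(\theta+l\delta v)-F(\theta-l\delta v)\big]-\langle\nabla F(\theta),v\rangle .
\]
The noiseless part of \eqref{eq:frame} equals $\nabla F(\theta)+\sum_ir(\Delta_i)\Delta_i$. Hence $\E\|e\|^2\le d\,\E r(\Delta)^2$.

Writing finite differences as iterated integrals gives
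\begin{equation}\label{eq:diff}
|(\mathcal I-\tau_w)^{k+1}F|\le\|w\|^{k+1},\qquad \|(\mathcal I-\tau_w)^{k+1}\nabla F\|\le2\|w\|^k .
\end{equation}
By \eqref{eq:binom},
\[
\nabla r(v)=-\tfrac12\big[(\mathcal I-\tau_{\delta v})^{k+1}+(\mathcal I-\tau_{-\delta v})^{k+1}\big]\nabla F(\theta).
\]
So $r$ is odd and $2\delta^k$-Lipschitz on the unit ball. For $d\ge2$, the Poincar\'e inequality on the sphere gives $d\,\E r(\Delta)^2\le4\delta^{2k}d/(d-1)\le8\delta^{2k}$. For $d=1$, use $|r(\pm1)|\le2\delta^k$.

The first two bounds in \eqref{eq:twobounds} follow from \eqref{eq:diff}. The third follows from \eqref{eq:binom} and $\sum_l|lc_l|\le2^{k+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:run}}\label{pf:run}
The function $U_c/\eta$ is $1/(\eta T)$-strongly convex. The logarithmic Sobolev, Talagrand and Poincar\'e inequalities for such measures \cite{bgl} state that, for every law $\rho$,
\begin{align}
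H_c(\rho)&\le\tfrac T2\,\E_\rho\|\nabla U_c+\eta\nabla\log\rho\|^2,\label{eq:lsi}\\
W_2(\rho,\pi_c)^2&\le2T\,H_c(\rho),\label{eq:tal}\\
\mathrm{tr}\,\mathrm{Cov}(\pi_c)&\le d\eta T=\ve T .\label{eq:poin}
\end{align}
Here $W_2$ is the quadratic Wasserstein distance.

\emph{One update.} By Lemma~\ref{lem:potential}, the measurement noise and the added noise in \eqref{eq:step} sum to a $\N(0,2\gamma\eta I)$ vector. This vector is independent of the current point $x_0$ and of the frames. The update therefore has the law of $x_\gamma$, where
\[
x_t=x_0-tg+\sqrt{2\eta}\,\beta_t,\qquad g=\nabla F_\delta(x_0)+\frac{x_0-c}T+\bar e ,
\]
and $\beta$ is a Brownian motion independent of $(x_0,g)$. The term $\bar e$ satisfies $\E[\bar e\mid x_0]=0$ and
\begin{equation}\label{eq:ebar}
\E\|\bar e\|^2\le8\delta^{2k}/b\le8\ve^2/N^3 .
\end{equation}

Let $V$ be either $U_c$ or $U_c+F_\delta-F$. In both cases $\nabla V$ is $L$-Lipschitz with $L=2^{k+1}+1$. Let $\mu_t$ be the density of $x_t$, and put
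\[
\mathcal E_V(\mu)=\E_\mu[V+\eta\log\mu],\qquad I_t=\E_{\mu_t}\|\nabla V+\eta\nabla\log\mu_t\|^2,\qquad D_t=\E\|\nabla V(x_t)-g\|^2 .
\]
We use the interpolation inequality for Langevin steps \cite{vw,bal}, which does not require $V$ to be convex. It states that, for $0<t\le\gamma$,
\begin{equation}\label{eq:interp}
\frac{d}{dt}\mathcal E_V(\mu_t)=-I_t+\E\big\langle(\nabla V+\eta\nabla\log\mu_t)(x_t),\nabla V(x_t)-g\big\rangle\le-\frac34I_t+D_t .
\end{equation}
Expanding the square in $I_t$ and integrating by parts gives $\E\|\nabla V(x_t)\|^2\le I_t+2\ve L$. Hence $\E\|g\|^2\le2(I_t+2\ve L+D_t)$. With $\varrho^2=\E\|g-\nabla V(x_0)\|^2$, we obtain
\[
D_t\le2L^2\big(\gamma^2\E\|g\|^2+2\ve\gamma\big)+2\varrho^2\le4L^2\gamma^2(I_t+2\ve L+D_t)+4L^2\ve\gamma+2\varrho^2 .
\]
As $N$ is large, $4L^2\gamma^2\le1/5$. Rearranging gives $D_t\le I_t/4+C(\ve\gamma+\varrho^2)$. So \eqref{eq:interp} becomes
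\begin{equation}\label{eq:decay}
\frac{d}{dt}\mathcal E_V(\mu_t)\le-\frac12I_t+C\Big(\frac{\ve^2}N+\varrho^2\Big).
\end{equation}
Note that $H_c$ and $\mathcal E_{U_c}$ differ by a constant.

\emph{Part (i).} Take $V=U_c$. By \eqref{eq:twobounds} and \eqref{eq:ebar}, $\varrho^2\le12\delta^{2k}$. By \eqref{eq:lsi} and \eqref{eq:decay},
\begin{equation}\label{eq:gron}
\frac{d}{dt}H_c(\mu_t)\le-\frac{H_c(\mu_t)}T+C(\ve^2+\delta^{2k}).
\end{equation}
The run starts from a point mass, so we treat the first update separately. Given its frames, its result is Gaussian with covariance $2\gamma\eta I$. For such a law $\rho$ we have $\E_\rho\|\eta\nabla\log\rho\|^2=N/2$. Also $\|\nabla U_c(y)\|\le2+2\|y-c\|$ for all $y$, by (A1) and (A2). By \eqref{eq:lsi} and the convexity of relative entropy, the law after the first update satisfies
\[
H_c\le CTN(1+\|x-c\|^2).
\]
The remaining updates last a time of at least $3T\Lambda$. Now (i) follows from \eqref{eq:gron} and $Ne^{-3\Lambda}\le\ve^2$.

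\emph{Part (ii).} We may assume that $H_c(X)<\infty$. Take $V=U_c+F_\delta-F$. Then $\varrho^2\le8\ve^2/N^3$ by \eqref{eq:ebar}. The run lasts a time of at most $CT\Lambda$, so by \eqref{eq:decay} it raises $\mathcal E_V$ by at most $CT\ve^2\Lambda/N$. By \eqref{eq:twobounds}, $|\mathcal E_V-\mathcal E_{U_c}|\le\delta^{k+1}$ for every law. Applying this once at the start of the run and once at the end proves (ii). \qed

\subsection{Proof of Lemma~\ref{lem:bias}}\label{pf:bias}
Write $\bar x=\bar x(c)$, and let $X_j$ denote the point at a node of generation $j$. By \eqref{eq:ident}, the increases allowed by Lemma~\ref{lem:run}(ii) along any downward path add up to at most
\begin{equation}\label{eq:path}
\sum_{j=1}^J\Big(2\delta_j^{k+1}+\frac{CT\ve^2\Lambda}N\Big)\le4T\ve^2+CT\ve^2\,\frac{J\Lambda}N\le CT\ve^2 .
\end{equation}
Lemma~\ref{lem:run}(i) gives $H_c(X_0)\le CT\ve^2$, because $\delta_0^k=\ve$. By \eqref{eq:path} and \eqref{eq:tal},
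\begin{equation}\label{eq:w2}
W_2\big(\mathrm{law}(X_j),\pi_c\big)\le CT\ve\qquad(0\le j\le J).
\end{equation}
In particular $\|\E\overline X-\bar x\|\le CT\ve$. In view of \eqref{eq:envelope}, this is the first claim.

For the second claim we need a moment bound. If $Y\sim\pi_c$, integration by parts gives $\E\langle\nabla U_c(Y),Y-\theta^*\rangle=\ve$. Since $\langle\nabla F(Y),Y-\theta^*\rangle\ge0$, it follows that $\E\langle Y-c,Y-\theta^*\rangle\le\ve T\le1$. Hence $\E\|Y-c\|^2\le\|c-\theta^*\|^2+2\le6$, and \eqref{eq:w2} gives $\E\|X_j-c\|^2\le C$.

Let $\psi_j(x)$ be the expected point at a leaf, given that its ancestor in generation $j$ carries $x$. For $j<J$, apply Lemma~\ref{lem:run}(i) to the first run below that ancestor and \eqref{eq:path} to the later runs. Then \eqref{eq:tal} gives
\[
\|\psi_j(x)-\bar x\|^2\le CT^2\big(\delta_{j+1}^{2k}+\ve^2(1+\|x-c\|^2)\big).
\]
Averaging over $x=X_j$ yields
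\begin{equation}\label{eq:psi}
\E\|\psi_j(X_j)-\bar x\|^2\le C\,4^jT^2\ve^2 .
\end{equation}
The bound \eqref{eq:psi} also holds for $j=J$. Indeed $\psi_J(x)=x$, and \eqref{eq:poin}, \eqref{eq:w2} and \eqref{eq:ident} give
\[
\E\|X_J-\bar x\|^2\le2\ve T+CT^2\ve^2\le C\,4^JT^2\ve^2 .
\]

Let $M_j$ be the conditional expectation of $\overline X$ given generations $0,\dots,j$, and let $M_{-1}=\E\overline X$. Then $M_j$ is the average of $\psi_j$ over the $2^j$ points of generation $j$. These points are independent given the earlier generations. So \eqref{eq:psi} implies
\[
\E\|M_j-M_{j-1}\|^2\le2^{-j}\,\E\|\psi_j(X_j)-\bar x\|^2\le C\,2^jT^2\ve^2 .
\]
Martingale increments are orthogonal and $M_J=\overline X$. Therefore $\E\|\overline X-\E\overline X\|^2\le CNT^2\ve^2$. Dividing by $T^2$ and adding the squared bias proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
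\emph{Cost.} Since $k\ge2$, the quantity $2^j\delta_j^{-2}=\ve^{-2/k}2^{j(1-2/k)}$ is nondecreasing in $j$. At $j=J$ it equals $N^7$. By \eqref{eq:runcost}, one tree uses at most $C(J+1)\Lambda d^2\ve^{-2}N^5$ measurements. There are $N$ trees, and the final run costs no more than one tree. As $N^6=\ve^{-6/(3k+1)}$, this gives the stated count.

\emph{The outer loop.} All of $\theta_t,y_t,z_t$ lie in the unit ball. Put $A_t=t(t+1)T/8$. Then $A_{t+1}\omega_t=a_t$, $A_{t+1}(1-\omega_t)=A_t$ and $A_{t+1}\omega_t^2\le T/2$. Let
\[
E_t=\widetilde F(\theta_t)-\widetilde F(\theta^*),\qquad w_t=\widehat g(z_t)-\nabla\widetilde F(z_t).
\]
We have $\theta_{t+1}-z_t=\omega_t(y_{t+1}-y_t)$. The convexity of $\widetilde F$ and \eqref{eq:envelope} therefore give
\[
A_{t+1}E_{t+1}\le A_tE_t+a_t\langle\nabla\widetilde F(z_t),y_{t+1}-\theta^*\rangle+\tfrac14\|y_{t+1}-y_t\|^2 .
\]
The projection step gives
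\[
a_t\langle\widehat g(z_t),y_{t+1}-\theta^*\rangle\le\tfrac12\big(\|y_t-\theta^*\|^2-\|y_{t+1}-\theta^*\|^2-\|y_{t+1}-y_t\|^2\big).
\]
Also $-a_t\langle w_t,y_{t+1}-y_t\rangle\le a_t^2\|w_t\|^2+\frac14\|y_{t+1}-y_t\|^2$. Combining the three inequalities and summing over $t$, we get
\[
A_NE_N\le\frac12+\sum_{t<N}a_t^2\|w_t\|^2-\sum_{t<N}a_t\langle w_t,y_t-\theta^*\rangle .
\]
Apply Lemma~\ref{lem:bias} conditionally on the past. This yields
\[
A_N\E E_N\le\tfrac12+CN^4T^2\ve^2+CA_N\ve .
\]
Since $N^4T^2\ve^2=1$ and $A_N\ge1/(8\ve)$, we conclude that $\E E_N\le C\ve$.

\emph{From $\widetilde F$ to $F$.} For every $c$ and every law $\rho$ with $H_c(\rho)<\infty$, the definitions give
\begin{equation}\label{eq:gibbs}
\E_\rho F+\eta\,\KL\big(\rho\,\|\,\N(c,\eta TI)\big)=\widetilde F(c)+H_c(\rho).
\end{equation}
First take $c=\theta^*$ and $\rho=\N(\theta^*,\eta I)$. By (A2),
\[
\widetilde F(\theta^*)\le F^*+\frac\ve2+\frac\ve2\log T .
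\]
Next take $c=\theta_N$, and let $\rho$ be the conditional law of $\hat\theta$ given $\theta_N$. By Lemma~\ref{lem:run}(i), $H_c(\rho)\le CT\ve^2\le C\ve$. So \eqref{eq:gibbs} gives $\E F(\hat\theta)\le\E\widetilde F(\theta_N)+C\ve$. Altogether, $\E F(\hat\theta)-F^*\le C\ve\Lambda$.

For the last assertion, choose the smallest admissible $N$ with $C\ve\Lambda\le\epsilon$. Then $\ve$ is within a constant factor of $\epsilon/\log(1/\epsilon)$. The bound follows because $2+6/(3k+1)\le3$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
Let $m=\lfloor d/2\rfloor$ and write $\theta=(p,q)\in\R^m\times\R^m$. If $d$ is odd, the functions below ignore the last coordinate. By taking $C_k$ large, we may assume that $m$ is large.

\emph{Step 1: the hard functions.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Fix a smooth convex $\sigma:\R\to[0,\infty)$ with $\sigma(t)=0$ for $t\le-1$ and $\sigma(t)=t$ for $t\ge1$. Then $0\le\sigma'\le1$. For $u\in\R^m$ and $y=(p,y')\in\R^m\times\R^m$, let
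\[
\Phi_u(y)=\sqrt{1+\|y\|^2}-\kappa\,\chi(\|y\|^2)\langle u,p\rangle .
\]
On the unit ball, the Hessian of the first term is at least $2^{-3/2}I$. We can thus fix an absolute constant $\kappa\le1/20$ such that, for all $\|u\|\le2$, the function $\Phi_u$ is convex and $\nabla^2\Phi_u\succeq I/4$ on the unit ball. Its minimizer is $(p_u,0)$, where $p_u=\kappa u/\sqrt{1-\kappa^2\|u\|^2}$, and $\|p_u-\kappa u\|\le\kappa/20$. With $\kappa_0=(\kappa/20)^2/8$, it follows that
\begin{equation}\label{eq:sep}
\Phi_u(y)-\min\Phi_u<\kappa_0\quad\Longrightarrow\quad\|p/\kappa-u\|\le1/10 .
\end{equation}

Set
\[
\alpha=\frac{4\epsilon}{\kappa_0},\qquad h=\max\big\{(C_0\alpha)^{1/(k+1)},\,m^{-1/4}\big\},
\]
where the constant $C_0$ is chosen below. For small $\epsilon$ we have $h\le1$. For $W\in\R^{m\times m}$, define
\[
y(\theta)=\Big(p,\frac{q-Wp}h\Big),\qquad G(\theta)=h\sqrt{1+\|y(\theta)\|^2},\qquad w(\theta)=\|\theta\|^2-30,
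\]
and
\begin{equation}\label{eq:hard}
F_{W,u}(\theta)=\frac\alpha h\big[G+\sigma(w-G)\big](\theta)-\alpha\kappa\,\chi(\|y(\theta)\|^2)\langle u,p\rangle .
\end{equation}
Thus $u$ affects the function only inside the tube $\|q-Wp\|\le h$. Since $G\le1+(2+\|W\|)\|\theta\|$, we have
\begin{equation}\label{eq:wall}
w(\theta)-G(\theta)\le1\quad\Longrightarrow\quad\|\theta\|\le8+\|W\| .
\end{equation}
Where $w-G\ge1$, the bracket in \eqref{eq:hard} equals $w$ and does not depend on $W$.

Call $(W,u)$ \emph{good} if $\|W\|\le3$ and $\|u\|\le2$. We check (A1) and (A2) for a good pair.

If $\|y(\theta)\|\le1$, then $\|\theta\|^2\le17$, so $F_{W,u}=\alpha\Phi_u\circ y$ near $\theta$. Near every other point, $F_{W,u}$ is a positive multiple of $G+\sigma(w-G)$. This function is convex, because $G$ and $w$ are convex and $(a,a')\mapsto a+\sigma(a'-a)$ is convex and nondecreasing in each argument. Hence $F_{W,u}$ is convex. Its minimizer is $(p_u,Wp_u)$, which lies in the unit ball. Moreover $F_{W,u}\ge\alpha\Phi_u\circ y$ everywhere, with equality at the minimizer.

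The linear map $\theta\mapsto y(\theta)$ has norm at most $C/h$. The derivatives of orders $1,\dots,k+1$ of both terms of $\Phi_u$ are bounded by $C$, independently of $m$. Hence $\|\nabla^jG\|\le Ch^{1-j}$ for $1\le j\le k+1$. By \eqref{eq:wall}, $\|\nabla w\|\le C$ wherever $\sigma$ is evaluated in $[-1,1]$. The chain rule now gives
\[
\|\nabla^jF_{W,u}\|\le C_0\,\alpha h^{-j}\qquad(2\le j\le k+1)
\]
for a constant $C_0$ that depends only on $k$. This fixes $C_0$. By the choice of $h$, the right side is at most $1$.

Suppose now that some algorithm achieves \eqref{eq:goal} on the whole class with
\[
n=\big\lfloor\kappa_1m^2/(\alpha h)^2\big\rfloor
\]
measurements, where $\kappa_1>0$ is a small absolute constant. We derive a contradiction, which proves the theorem. Since $n\le m^{5/2}/\epsilon^2$, the hypothesis on $d$ ensures that $\log n\le m/2$.

Give all entries of $W$ and $u$ independent $\N(0,1/m)$ laws, and run the algorithm on $F_{W,u}$. The pair is good with probability at least $1-2e^{-m/2}$. Let $\theta_i=(p_i,q_i)$ be the $i$th point measured, and let $\hat\theta=(\hat p,\hat q)$ be the output. Let $\mathcal T$ be the transcript, including the internal randomness of the algorithm. Markov's inequality and \eqref{eq:sep} give
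\begin{equation}\label{eq:success}
\PP\big(\|\hat p/\kappa-u\|\le1/10\big)\ge2/3 .
\end{equation}

We will use the following bound twice. If $Y$ is Gaussian in $\R^j$ with covariance at least $(v^2/j)I$, then for every $z\in\R^j$ and $r>0$,
\begin{equation}\label{eq:ball}
\PP(\|Y-z\|\le r)\le(\sqrt e\,r/v)^j .
\end{equation}
Indeed, the density of $Y$ is at most $(j/(2\pi v^2))^{j/2}$, and the ball has volume at most $(2\pi e/j)^{j/2}r^j$.

\emph{Step 2: the transcript says little about $W$.} The gradient of $G$ with respect to $W$ has Frobenius norm at most $\|p\|$. Using \eqref{eq:wall} for the first term of \eqref{eq:hard}, and $\|y\|\le1$ for the second, we get for all $\theta$, $W$ and $u$
\[
\|\nabla_WF_{W,u}(\theta)\|_{\mathrm F}\le C\,\frac\alpha h\,(1+\|W\|+\|u\|).
\]
Apply the Gaussian logarithmic Sobolev inequality to the likelihood as a function of $W$, and integrate over $\mathcal T$ and $u$. This bounds mutual information by Fisher information, as in \cite{aras}. The score is the martingale sum $\sum_i\xi_i\nabla_WF_{W,u}(\theta_i)$. Since $W$ and $u$ are independent, the mutual information satisfies
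\begin{equation}\label{eq:info}
\mathrm I(W;\mathcal T)\le\mathrm I(W;\mathcal T\mid u)\le\frac1{2m}\sum_{i=1}^n\E\|\nabla_WF_{W,u}(\theta_i)\|_{\mathrm F}^2\le\frac{Cn\alpha^2}{mh^2}\le C\kappa_1m^2 .
\end{equation}
The last step uses $h^4\ge1/m$, and the constant is absolute.

\emph{Step 3: the tube is hit in few directions.} Call measurement $i$ a \emph{hit} if $\|q_i-Wp_i\|\le h$. Let $K=\lfloor m/4\rfloor$. Let $\mathcal A$ be the event that there are hits $i_1<\dots<i_K$ such that each $p_{i_l}$ is at distance more than $5h$ from the span of $p_{i_1},\dots,p_{i_{l-1}}$.

Suppose first that $W$ is drawn independently of $\mathcal T$. Fix the transcript and an index tuple with this separation property. Given $Wp_{i_1},\dots,Wp_{i_{l-1}}$, the vector $Wp_{i_l}$ is Gaussian with covariance at least $(25h^2/m)I$. By \eqref{eq:ball}, $i_l$ is a hit with conditional probability at most $(\sqrt e/5)^m\le e^{-m}$. A union bound shows that $\mathcal A$ has probability at most $n^Ke^{-mK}\le e^{-mK/2}$ under this product law.

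For the true joint law, data processing for relative entropy and \eqref{eq:info} give
\begin{equation}\label{eq:fano}
\PP(\mathcal A)\le\frac{\mathrm I(W;\mathcal T)+\log2}{mK/2}\le\frac14 ,
\end{equation}
provided $\kappa_1$ is small and $m$ is large.

\emph{Step 4: $u$ cannot be estimated.} The function \eqref{eq:hard} is affine in $u$. Given $(W,\mathcal T)$, the vector $u$ is therefore Gaussian with precision matrix $mI+Q$, where
\[
Q=\alpha^2\kappa^2\sum_{i=1}^n\chi(\|y(\theta_i)\|^2)^2\,p_ip_i^{\mathsf T}.
\]
Only hits contribute to $Q$.

Suppose that $\mathcal A$ fails, an event determined by $(W,\mathcal T)$. Scan the hits in order, and keep $p_i$ whenever it is at distance more than $5h$ from the span of the vectors already kept. This produces a subspace $S$ of dimension less than $K$ such that $\mathrm{dist}(p_i,S)\le5h$ for every hit. For small $\kappa_1$, the compression of $Q$ to $S^\perp$ has trace at most
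\[
25n\alpha^2h^2\le m^2/4 .
\]
So at most $m/4$ of its eigenvalues exceed $m$. By the Courant--Fischer theorem, $Q$ has $j\ge m/2$ eigenvalues that are at most $m$.

On the span of the corresponding eigenvectors, the conditional covariance of $u$ is at least $I/(2m)\succeq I/(4j)$. The point $\hat p$ is determined by $\mathcal T$. Applying \eqref{eq:ball} on this span with $v=1/2$ and $r=1/10$, and using \eqref{eq:fano}, we obtain
\[
\PP\big(\|\hat p/\kappa-u\|\le1/10\big)\le\frac14+(\sqrt e/5)^{m/2}<\frac23 .
\]
This contradicts \eqref{eq:success}. \qed

\section{Conclusions}\label{sec:concl}

For convex objectives with a bounded $(k+1)$-th derivative and $k\ge2$, balancing the bias and variance of a gradient estimator does not give the minimax rate. When $d\ge\epsilon^{-4/(k+1)}$, the number of measurements needed lies between $d^2\epsilon^{-2-2/(k+1)}$ and $d^2\epsilon^{-2-2/(k+1/3)}$, up to logarithmic factors.

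We have not determined the exact exponent for $k\ge2$. Our method has two requirements. Keeping the bias below $\epsilon$ needs $\delta^{k+1}\lesssim T\epsilon^2$. A run is only shown to forget its start up to a distance $T\delta^k$, and this must not exceed the bound $\sqrt{\epsilon T}$ on the spread of $\pi_c$. Together these force $\delta^{3k+1}\lesssim\epsilon^3$, so further progress by this route needs a stronger form of forgetting.

The upper bound also uses Gaussian noise of known variance, and measurements outside the unit ball. Extending it to general noise and to constrained measurements, and testing the algorithm numerically, are left open.

\end{document}
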